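# A Short Proof of Quasi-Optimality for Root-to-Leaves Hierarchical Tucker Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bound of Leys, Meerbergen, Vannieuwenhoven, and Vivet for root-to-leaves truncation in the hierarchical Tucker format, with the same constant and in the same generality. Earlier proofs follow the singular values of the matricizations through the algorithm. The present proof compares no singular values. A truncated singular value decomposition is a projection from the right as well as from the left, so everything the algorithm does before reaching a node can be written as one contraction on the modes outside that node. This contraction maps the best approximation to a competitor in the Eckart–Young theorem, and the bound follows.

**Key words.** hierarchical Tucker decomposition, sequential truncation, quasi-optimality

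## 1. Introduction

The hierarchical Tucker decomposition (HTD) [3, 5] compresses a tensor by limiting the rank of one matricization at each node of a dimension tree. An HTD approximation is usually computed by truncated singular value decompositions (SVDs), working from the leaves to the root. Leys, Meerbergen, Vannieuwenhoven, and Vivet [6] showed that the *root-to-leaves* (RTL) direction, which goes back to Hackbusch [4], can be much faster. Their main theorem [6, Theorem 4.7] states that RTL truncation with exact SVDs satisfies

$$
\|\mathcal A-\mathcal A^{\mathrm{RTL}}\|\le\|\mathcal A-\mathcal A^{\mathrm{best}}\|\sum_{l=2}^{L}\sqrt{|P_l|},
$$

where $|P_l|$ counts the SVDs on the $l$th of the $L$ layers of the tree.

This note proves that theorem from the Eckart–Young theorem, the Pythagorean theorem, and the triangle inequality. The difficulty in the RTL direction is that the projector of a node mixes the modes of its descendants and can raise their ranks. We remove it by exchanging this projector for the one built from the right singular vectors, which gives the same tensor and does not touch those modes.

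The ingredients are classical. The orthogonal telescoping sum within a layer is that of Vannieuwenhoven, Vandebril, and Meerbergen [8, Theorem 5.1], and the triangle inequality across layers is used as in [4, 6]. The fact that a one-sided contraction cannot increase the distance to the matrices of a given rank underlies Oseledets's analysis of the TT-SVD [7, Theorem 2.2]. Our contribution is Lemma 4.2, which makes this last argument available in the RTL direction.

Section 2 sets up notation. Section 3 recalls the HTD and discusses the earlier proofs. Section 4 contains the new proof, and Section 5 concludes.

## 2. Preliminaries

Tensors belong to $\mathbb R^{n_1\times\dots\times n_d}$, with the Frobenius inner product and norm $\|\cdot\|$. The set of modes is $\mathcal I=\{1,\dots,d\}$.

### 2.1. Tensors

For $t\subseteq\mathcal I$, the *matricization* $\mathcal X_t$ has its rows indexed by the modes in $t$ and its columns by those in $t^c=\mathcal I\setminus t$. For a square matrix $M$, let $M\cdot_t\mathcal X$ be the tensor whose $t$-matricization is $M\mathcal X_t$. A linear map of this form *acts on* $t$. A map that acts on $t^c$ *acts outside* $t$.

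The map $M\cdot_t$ is the tensor product of $M$ with the identity on the other modes. Hence it also acts on every superset of $t$, and maps acting on disjoint sets commute. Since $(N\cdot_{t^c}\mathcal X)_t=\mathcal X_tN^\top$, we have

$$
\operatorname{rank}(\Gamma\mathcal X)_t\le\operatorname{rank}\mathcal X_t\qquad\text{if }\Gamma\text{ acts outside }t. \tag{2.1}
$$

### 2.2. Truncated singular value decomposition

Let $\widehat U\widehat\Sigma\widehat V^\top$ be a rank-$r$ truncated SVD of $\mathcal Z_t$. Ties are broken arbitrarily, and nothing is discarded if $\operatorname{rank}\mathcal Z_t\le r$. It defines two orthogonal projectors on the tensor space. The *left projector* $\Pi=\widehat U\widehat U^\top\cdot_t$ acts on $t$, and the *right projector* $\Pi'=\widehat V\widehat V^\top\cdot_{t^c}$ acts outside $t$. Because $\widehat U\widehat U^\top\mathcal Z_t=\widehat U\widehat\Sigma\widehat V^\top=\mathcal Z_t\widehat V\widehat V^\top$, they agree on the tensor from which they were computed:

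$$
\Pi\mathcal Z=\Pi'\mathcal Z. \tag{2.2}
$$

The only result we quote is the Eckart–Young theorem [2]:

$$
\|\mathcal Z-\Pi\mathcal Z\|\le\|\mathcal Z-\mathcal Y\|\qquad\text{whenever }\operatorname{rank}\mathcal Y_t\le r. \tag{2.3}
$$

### 2.3. Mixed ST-HOSVD (M-HOSVD)

We recall the mixed sequentially truncated higher-order SVD of [6, Definition 2.1]. Take pairwise disjoint sets of modes $s$, with target ranks $r_s$, and divide these sets into ordered *groups*. Given an input $\mathcal X$, each group $(s_1,\dots,s_k)$ is processed sequentially and independently of the other groups. For $i=1,\dots,k$, put

$$
\mathcal Z^{s_i}=\Pi_{s_{i-1}}\cdots\Pi_{s_1}\mathcal X, \tag{2.4}
$$

and let $\Pi_{s_i}$ and $\Pi'_{s_i}$ be the left and right projectors of a rank-$r_{s_i}$ truncated SVD of the $s_i$-matricization of $\mathcal Z^{s_i}$. The *M-HOSVD projection* applies the left projectors of all groups:

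$$
P(\mathcal X)=\Bigl(\prod_s\Pi_s\Bigr)\mathcal X. \tag{2.5}
$$

The factors commute, as the sets are disjoint. We write $|P|$ for their number and set $P^\perp(\mathcal X)=\mathcal X-P(\mathcal X)$. A single group gives sequential truncation, and groups of size one give parallel truncation.

## 3. Hierarchical Tucker decomposition

### 3.1. Definition

A *dimension tree* $\mathcal T$ is a rooted tree whose nodes are nonempty subsets of $\mathcal I$. The root is $\mathcal I$, the leaves are the singletons, and the children of an internal node partition it. A tensor $\mathcal B$ has an HTD with hierarchical ranks at most $(r_t)_{t\in\mathcal T}$ if $\operatorname{rank}\mathcal B_t\le r_t$ for all nodes $t$. We write $\mathcal A^{\mathrm{best}}$ for such a tensor closest to $\mathcal A$.

A *layer* is a set of nodes that partitions $\mathcal I$. We cover $\mathcal T$ by layers $\mathcal T_1,\dots,\mathcal T_L$ running from the root to the leaves: $\mathcal T_1=\{\mathcal I\}$, each layer refines the previous one, and $\mathcal T_L$ consists of the leaves. A node may lie in several layers.

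### 3.2. Existing analyses

The earlier proofs rest on a monotonicity theorem: an SVD truncation at one node increases no singular value at any node. It is due to Hackbusch [4, Theorem 11.63], whose argument we cite through the accounts in [1, 6]. Bachmayr and Schneider [1, Lemma 3.3] extend it to soft thresholding. They use the symmetry between a node and its complement to move the root of the tree, and then invoke Hackbusch's argument.

The closest work is [6], which gives a simpler proof of monotonicity in its Lemma 4.6. That proof distinguishes three relative positions of two nodes. It treats descendants with the max–min characterization of singular values, and the other two positions with the inequality $\sigma_k(MN)\le\|M\|_2\,\sigma_k(N)$. The result is then combined with an M-HOSVD estimate [6, Lemma 2.2], which in turn quotes the quasi-optimality of sequential Tucker truncation from [4].

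The proof below uses none of these results. It estimates the error of each SVD directly against $\mathcal A^{\mathrm{best}}$.

## 4. RTL truncation

### 4.1. Motivation

Let $d=4$, and suppose that the nodes $\{1,2\}$ and $\{3,4\}$ have been truncated, giving $\mathcal Z=\Pi_{\{3,4\}}\Pi_{\{1,2\}}\mathcal A$. To bound the next truncation, at the leaf $\{1\}$, we need a tensor near $\mathcal Z$ with small rank at that leaf. The natural candidate $\Pi_{\{3,4\}}\Pi_{\{1,2\}}\mathcal A^{\mathrm{best}}$ may fail, because $\Pi_{\{1,2\}}$ mixes modes 1 and 2. By (2.2), however, we also have $\mathcal Z=\Pi_{\{3,4\}}\Pi'_{\{1,2\}}\mathcal A$. Neither of these factors touches mode 1, so $\Pi_{\{3,4\}}\Pi'_{\{1,2\}}\mathcal A^{\mathrm{best}}$ will do.

### 4.2. The algorithm

**Definition 4.1** (RTL projection [6, Definition 4.1]). Let $P_1$ be the identity. For $l\ge2$, let $P_l$ be an M-HOSVD projection on some or all of the nodes of $\mathcal T_l$, with ranks $r_t$ and any grouping. These nodes are said to be *truncated on layer $l$*. The RTL approximation of $\mathcal A$ is

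$$
\mathcal A^{\mathrm{RTL}}=(P_L\circ\dots\circ P_1)(\mathcal A).
$$

The algorithm of [6] groups siblings together. Allowing nodes to be left out covers, for example, a leaf that was already truncated on an earlier layer.

### 4.3. Truncation and error analysis

Fix a run of the algorithm on $\mathcal A$, so that all left and right projectors are fixed linear maps. The symbols $\mathcal Z^s$, $\Pi_s$, and $\Pi'_s$ refer to the layer under discussion.

**Lemma 4.2.** *If $t$ is truncated on layer $l$, then $\mathcal Z^t=\Gamma\mathcal A$ for some product $\Gamma$ of orthogonal projectors that act outside $t$.*

*Proof.* Consider a layer before $l$. One of its nodes, $s$, contains $t$. The others are disjoint from $t$, so their left projectors act outside $t$. If $s$ is truncated on this layer, order the commuting factors in (2.5) so that the group of $s$ is applied first, in its own order. By (2.4), $\Pi_s$ is then applied to $\mathcal Z^s$. By (2.2), we may replace it with $\Pi'_s$, which acts outside $s$ and hence outside $t$.

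Thus the output of each earlier layer is obtained from its input by orthogonal projectors acting outside $t$. On layer $l$ itself, (2.4) obtains $\mathcal Z^t$ from the input by projectors of nodes disjoint from $t$. Let $\Gamma$ be the composition of all these projectors. ∎

**Theorem 4.3** ([6, Theorem 4.7]). *Let $\mathcal B$ satisfy $\operatorname{rank}\mathcal B_t\le r_t$ at every truncated node $t$; in particular, one may take $\mathcal B=\mathcal A^{\mathrm{best}}$. Then*

$$
\|\mathcal A-\mathcal A^{\mathrm{RTL}}\|
\le\sum_{l=1}^L\|(P_l^\perp\circ P_{l-1}\circ\dots\circ P_1)(\mathcal A)\|
\le\|\mathcal A-\mathcal B\|\sum_{l=2}^L\sqrt{|P_l|}.
$$

*Proof.* The tensors in the middle expression sum to $\mathcal A-\mathcal A^{\mathrm{RTL}}$, so the first bound is the triangle inequality. The term $l=1$ vanishes. Fix $l\ge2$, and let $\mathcal X=(P_{l-1}\circ\dots\circ P_1)(\mathcal A)$.

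For a node $t$ truncated on layer $l$, take $\Gamma$ from Lemma 4.2. By (2.1), $\operatorname{rank}(\Gamma\mathcal B)_t\le r_t$. Since orthogonal projectors do not increase norms, (2.3) gives

$$
\|(I-\Pi_t)\mathcal Z^t\|\le\|\mathcal Z^t-\Gamma\mathcal B\|=\|\Gamma(\mathcal A-\mathcal B)\|\le\|\mathcal A-\mathcal B\|. \tag{4.1}
$$

List these nodes group by group, keeping the order within each group, as $t_1,\dots,t_m$ with $m=|P_l|$. Then

$$
P_l^\perp(\mathcal X)=\sum_{j=1}^m\mathcal E^j,\qquad
\mathcal E^j=(I-\Pi_{t_j})\Pi_{t_{j-1}}\cdots\Pi_{t_1}\mathcal X .
$$

All factors here commute. For $i<j$, the orthogonal projector $\Pi_{t_i}$ therefore annihilates $\mathcal E^i$ and fixes $\mathcal E^j$, so the summands are orthogonal. Moreover, by (2.4), $\mathcal E^j$ is the image of $(I-\Pi_{t_j})\mathcal Z^{t_j}$ under the projectors of the groups listed before that of $t_j$. With (4.1), this yields

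$$
\|P_l^\perp(\mathcal X)\|^2=\sum_{j=1}^m\|\mathcal E^j\|^2\le\sum_{j=1}^m\|(I-\Pi_{t_j})\mathcal Z^{t_j}\|^2\le|P_l|\,\|\mathcal A-\mathcal B\|^2 .
$$

Take square roots and sum over $l$. ∎

The following remarks are not needed for the theorem.

**Remark 4.4.** The output has the prescribed rank bound at every truncated node $t$. The bound holds after the layer on which $t$ is truncated, since $\Pi_t$ may be applied last in (2.5). Each later projector acts on $t$ or outside $t$. It thus multiplies the $t$-matricization from one side and cannot raise its rank.

**Remark 4.5.** The tensor $\mathcal B$ in (4.1) may be chosen separately for each $t$. Taking $\mathcal B_t$ to be a best rank-$r_t$ approximation of $\mathcal A_t$ gives the computable bound

$$
\|\mathcal A-\mathcal A^{\mathrm{RTL}}\|\le\sum_{l=2}^L\Bigl(\sum_t\sum_{i>r_t}\sigma_i(\mathcal A_t)^2\Bigr)^{1/2},
$$

where $t$ runs over the nodes truncated on layer $l$.

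**Remark 4.6.** Theorem 4.3 holds for any sequence of layers of $\mathcal T$, even if they do not refine one another. Any two nodes are nested or disjoint. Hence a layer has at most one node containing $t$, and each of its other nodes lies inside $t$ or is disjoint from it. The exchange in Lemma 4.2 then gives $\mathcal Z^t=\Gamma\mathcal A$, where each factor of $\Gamma$ acts on $t$ or outside $t$. This still implies $\operatorname{rank}(\Gamma\mathcal B)_t\le r_t$, so the proof of the theorem applies unchanged.

**Remark 4.7.** The order chosen in Lemma 4.2 matters, and the argument in [6] needs it too. There, a layer is treated as a sequence of SVD projections, and monotonicity is applied to each. With several groups, however, a projector may meet a tensor other than the one it was computed from, and monotonicity can then fail. For example, with $e_1,e_2$ the standard basis of $\mathbb R^2$, let

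$$
\mathcal X=2e_1^{\otimes4}+(e_1\otimes e_1+e_2\otimes e_2)\otimes e_2\otimes e_2,
$$

and truncate $\{1,2\}$ and $\{3\}$ to rank one in separate groups. Then $\Pi_{\{3\}}\mathcal X=2e_1^{\otimes4}$. The nonzero block of $\mathcal X_{\{1,2\}}\mathcal X_{\{1,2\}}^\top$ is $\left[\begin{smallmatrix}5&1\\1&1\end{smallmatrix}\right]$, so $\Pi_{\{1,2\}}$ is built from a vector $\alpha\,e_1\otimes e_1+\beta\,e_2\otimes e_2$ with $\alpha\beta\ne0$. Applying it to $\Pi_{\{3\}}\mathcal X$ raises the rank at $\{1\}$ from one to two. Taking the group of the ancestor first avoids this situation.

## 5. Conclusions

Seen from a node $t$, all earlier steps of RTL truncation amount to multiplying $\mathcal A_t$ from the right by a contraction. Consequently, no SVD in the algorithm discards more than $\|\mathcal A-\mathcal A^{\mathrm{best}}\|$. Adding these errors in squares within a layer and linearly across layers gives the bound of [6] for every tree, choice of layers, and grouping.

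Like the original theorem, the result concerns exact truncated SVDs. A randomized range finder need not satisfy (2.2), so a corresponding bound for randomized truncation would require a further argument.

## References

[1] M. Bachmayr and R. Schneider, *Iterative methods based on soft thresholding of hierarchical tensors*, Found. Comput. Math., 17 (2017), pp. 1037–1083. Numbering as in arXiv:1501.07714.

[2] C. Eckart and G. Young, *The approximation of one matrix by another of lower rank*, Psychometrika, 1 (1936), pp. 211–218.

[3] L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2029–2054.

[4] W. Hackbusch, *Tensor Spaces and Numerical Tensor Calculus*, 2nd ed., Springer, Cham, 2019.

[5] W. Hackbusch and S. Kühn, *A new scheme for the tensor representation*, J. Fourier Anal. Appl., 15 (2009), pp. 706–722.

[6] B. Leys, K. Meerbergen, N. Vannieuwenhoven, and M. Vivet, *An efficient randomized hierarchical Tucker decomposition*, arXiv:2610.41554, 2026.

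[7] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011), pp. 2295–2317.

[8] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput., 34 (2012), pp. A1027–A1052.
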